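\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Sophistication in small samples:\\ when correcting for the friendship paradox lowers actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear-quadratic game of Bjerre-Nielsen and Busch, agents estimate the degree distribution from their neighbors. With infinite samples, sophisticated agents, who correct for the friendship paradox, choose lower actions than naive agents, and a fully sophisticated population attains the full-information benchmark. We study finite samples with any number of degree types. Average actions then always exceed the benchmark. The comparison between the two kinds of agents depends on the margin $\gamma>0$ by which the ratio of cost to complementarity exceeds the maximal degree $D$. Sophistication lowers actions if there are two degree types, if $\gamma\ge6$, or if $\gamma>1$ and $D$ is large enough. For each $\gamma<1$ and all large $D$, there is a network with three degree types in which sophistication raises the average action. The critical margin therefore converges to one.
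\end{abstract}

\section{Introduction}

People who judge a population by their own contacts face two statistical problems. The contacts are unusually well connected \citep{feld}, and there are few of them. The first problem has a standard remedy, which is to discount each contact by her number of connections. It is less clear what this remedy achieves when the second problem is present and everyone reacts to everyone else's errors.

Think of employees who decide how much overtime to work. Each wants to keep up with the rest of the firm, and the motive is stronger for those with many contacts. An employee who understands the friendship paradox infers that the firm has more isolated employees than her own circle suggests. She might conclude that she can work less. But isolated employees also have the noisiest picture of the firm, and someone whose only contact is a hub may expect a great deal of overtime. The correction thus moves weight toward people who respond less to their beliefs, but whose beliefs are more often extreme. Which effect is stronger?

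We study this question in the model of \citet{bb}, henceforth BB. Their main result (Theorem~3) assumes infinite precision, meaning that every agent has infinitely many neighbors. It says that a fully sophisticated population behaves as if it knew the degree distribution, and that a fully naive population chooses higher actions. In a mixed population, sophisticated agents choose lower actions than naive agents, and lower still as their share grows. BB leave the role of sophistication under finite precision as an open problem.

Our main theorem treats finite degrees and any number of degree types. Let $c$ be the cost parameter, $a$ the complementarity and $D$ the maximal degree. As in BB, we assume that the \emph{margin}
\[
\gamma=c/a-D
\]
is positive. We first show that finite precision strictly raises the average action at every degree and under both updating rules. In particular, universal sophistication never restores the benchmark. We then show that BB's comparison of naive and sophisticated agents holds sample by sample if there are two degree types, or if
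\[
\gamma\ge\min\{6,\;1+C_0D^{-1/48}\},
\]
where $C_0$ is an absolute constant. This condition involves neither the number of types nor the smallest degree. Infinite precision corresponds to $\gamma\to\infty$.

Our second theorem shows that the constant one is best possible. For every $\gamma<1$ and all large $D$, we construct a network with three degree types in which the comparison is reversed: the average action strictly increases with the share of sophisticated agents. Hence three is the smallest number of types that permits a reversal, and the margin needed to exclude reversals tends to one as $D$ grows.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} contains the main results. Section~\ref{sec:sign} develops the inequality behind the comparison. Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:conc} concludes. The remaining proofs are in the Appendix.

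\section{Model}\label{sec:model}

The model is that of BB. There is a continuum of agents with integer degrees $1\le d_1<\dots<d_K=D$, where $K\ge2$. A share $\delta_k>0$ has degree $d_k$. The degrees of an agent's neighbors are independent draws from $\tilde\delta$, where $\tilde\delta_k=d_k\delta_k/\sum_ld_l\delta_l$. Agent $i$ chooses $x_i\ge0$ to maximize
\[
\theta_ix_i+ax_id_iE_i[x_j]-\tfrac c2x_i^2 ,
\]
where $d_i$ is her degree, $a,c>0$, and $E_i[x_j]$ is her expectation of the average action. Preferences $\theta_i\ge0$ have mean $\bar\theta>0$. Preferences and updating rules are independent of each other and of the network. We write $M=c/a$ and assume throughout that $\gamma=M-D>0$. In BB's notation $\alpha=ad_1$ and $\rho_K=D/d_1$, this is their condition $\rho_K<c/\alpha$.

An agent observes the shares $p$ of the degree types among her neighbors. This is a point of the simplex $\Delta$ with vertices $e_1,\dots,e_K$. We call $p$ \emph{mixed} if it is not a vertex. Define
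\[
m(p)=\sum_kp_kd_k,\qquad h(p)=\Big(\sum_k\frac{p_k}{d_k}\Big)^{-1},\qquad q_k(p)=\frac{h(p)p_k}{d_k}.
\]
A naive agent estimates the degree distribution by $p$, which has mean $m$. She believes that everyone is naive. A sophisticated agent uses the maximum likelihood estimate $q$, which has mean $h$. She knows that a share $\sigma\in[0,1]$ is sophisticated, and she knows how naive agents reason. Note that $q(\tilde\delta)=\delta$, and that $h<m$ when $p$ is mixed.

Both kinds of agents believe that another agent of degree $d$ sees $d$ independent draws from $p$. Let $\hat p_d$ be the shares in such a sample. For a function $f$ on $\Delta$, the Bernstein operator is
\[
B_df(p)=E[f(\hat p_d)].
\]
The beliefs of naive and sophisticated agents are summarized by the operators
\[
\cN f=\sum_kp_kd_kB_{d_k}f,\qquad \cS f=\sum_kq_kd_kB_{d_k}f=h\sum_kp_kB_{d_k}f .
\]

\section{How sophistication affects behavior in finite samples}\label{sec:results}

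\subsection{Equilibrium expectations}

Write the expectation of an agent who observes $p$ as $(\bar\theta/a)u(p)$ if she is naive, and as $(\bar\theta/a)v_\sigma(p)$ if she is sophisticated. The respective best responses are
\begin{equation}\label{eq:br}
x_i=\frac{\theta_i+\bar\theta d_iu(p)}c\qquad\text{and}\qquad x_i=\frac{\theta_i+\bar\theta d_iv_\sigma(p)}c .
\end{equation}
Averaging these under the agents' beliefs gives the equilibrium conditions
\begin{equation}\label{eq:equil}
Mu=1+\cN u,\qquad Mv_\sigma=1+\cS\big(\sigma v_\sigma+(1-\sigma)u\big).
\end{equation}
We impose \eqref{eq:equil} on all of $\Delta$. Its restriction to the finitely many observable samples is closed, and it is the linear system solved in Proposition~1 of BB.\footnote{BB write out the belief matrix for $K=2$. For general $K$, their binomial distribution becomes multinomial. As in their worked example, its size is the degree of the other agent. Their Lemma~2 gives a closed form that differs from this system when $\sigma<1$. We follow the system, which is what the proof of their Theorem~3 uses.} The direct effect of the correction is
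\[
g=(\cN-\cS)u .
\]

\begin{lemma}\label{lem:basic}
The system \eqref{eq:equil} has a unique bounded solution, and $0<u,v_\sigma\le1/\gamma$. At a vertex $e_k$ we have $u=v_\sigma=1/(M-d_k)$ and $g=0$. The average action in the population is $(\bar\theta/a)v_\sigma(\tilde\delta)$. Finally,
\begin{equation}\label{eq:series}
w_\sigma:=M(u-v_\sigma)=g+\frac\sigma M\cS w_\sigma=\sum_{t\ge0}\Big(\frac\sigma M\Big)^t\cS^tg .
\end{equation}
\end{lemma}

\begin{proof}
The operators $\cN$ and $\cS$ are positive and have supremum norm at most $D<M$. The Neumann series gives existence, uniqueness and the bounds. At a vertex, $B_df=f$ and $q=p$. Since $q(\tilde\delta)=\delta$, the true average of \eqref{eq:br} is $\bar\theta/c$ times the right side of the second equation in \eqref{eq:equil}, evaluated at $\tilde\delta$. Subtracting the two equations gives \eqref{eq:series}.
\end{proof}

Infinite precision is the limit in which $M$ and all degrees grow proportionally. Every agent then observes $\tilde\delta$ and each $B_d$ is replaced by the identity. Actions are given by \eqref{eq:br} with
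\[
u^\infty=\frac1{M-m},\qquad v^\infty_\sigma=\frac{1+(1-\sigma)hu^\infty}{M-\sigma h}.
\]
In the \emph{benchmark}, all agents know $\delta$, and actions are given by \eqref{eq:br} with the expectation $1/(M-h(\tilde\delta))=v_1^\infty(\tilde\delta)$.

\subsection{Equilibrium properties}

\noindent\textbf{When sophistication lowers actions.} Our main result follows the three parts of Theorem~3 in BB.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for all finite degrees $d_1<\dots<d_K=D$ and all $\gamma=c/a-D>0$.
\begin{enumerate}
\item For every $\sigma$ and every degree, the average action of sophisticated agents is strictly above its value under infinite precision. In particular, it is strictly above the benchmark when $\sigma=1$.
\item The actions of naive agents do not depend on $\sigma$. For every degree, their average is strictly above its value under infinite precision, which is strictly above the benchmark.
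\item Suppose that
\begin{equation}\label{eq:cond}
K=2\qquad\text{or}\qquad\gamma\ge\min\{6,\;1+C_0D^{-1/48}\}.
\end{equation}
Then, on $0\le\sigma\le1$:
\begin{enumerate}
\item the action of a sophisticated agent with any mixed sample is strictly decreasing and strictly concave in $\sigma$;
\item this action is strictly below that of a naive agent with the same preference, degree and sample;
\item the average action in the population is strictly decreasing and strictly concave in $\sigma$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
We start with part 2. The equation for $u$ does not contain $\sigma$. The function $u^\infty$ is convex, so $Mu^\infty=1+mu^\infty\le1+\cN u^\infty$. Since $(M-\cN)^{-1}$ is positive, $u\ge u^\infty$. At $\tilde\delta$, the statistic $m(\hat p_d)$ is not constant, and Jensen's inequality gives
\[
B_du(\tilde\delta)\ge B_du^\infty(\tilde\delta)>u^\infty(\tilde\delta)>\frac1{M-h(\tilde\delta)}.
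\]
Part 2 follows from \eqref{eq:br}.

For part 1, note that $h$ and $u^\infty$ are reciprocals of positive affine functions, so they are log-convex. Log-convexity is preserved by sums, products and limits. Hence
\[
v_\sigma^\infty=\frac{1+(1-\sigma)hu^\infty}M\sum_{t\ge0}\Big(\frac{\sigma h}M\Big)^t
\qquad\text{and}\qquad
\psi=\sigma v_\sigma^\infty+(1-\sigma)u^\infty
\]
are log-convex. It follows that $Mv_\sigma^\infty=1+h\psi\le1+\cS\psi$. Together with $u\ge u^\infty$, this gives $(M-\sigma\cS)(v_\sigma-v_\sigma^\infty)\ge0$, so $v_\sigma\ge v^\infty_\sigma$. At $\tilde\delta$ we have $B_d\log h>\log h$, and therefore
\[
B_d(h\psi)\ge\exp(B_d\log h+B_d\log\psi)>h\psi .
\]
Thus $B_dv_\sigma(\tilde\delta)>v_\sigma^\infty(\tilde\delta)$, as required.

For part 3, Propositions~\ref{prop:two} and~\ref{prop:gen} below show that \eqref{eq:cond} implies $g>0$ at all mixed points. A mixed $p$ puts positive weight on some degree $d_k\ge2$, and $\hat p_{d_k}$ is then mixed with positive probability. By induction, $\cS^tg>0$ at all mixed points for every $t$. So all coefficients of the power series \eqref{eq:series} are positive, and its radius of convergence exceeds one. This proves (a) and (b). Taking $p=\tilde\delta$ and using Lemma~\ref{lem:basic} proves (c).
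\end{proof}

Mixed samples are needed for the strict inequalities, because the two rules give the same action at a vertex. In BB's parameters, $\gamma=d_1(c/\alpha-\rho_K)$. Part 3 therefore applies to any of their economies as soon as $d_1\ge6/(c/\alpha-\rho_K)$.

\medskip
\noindent\textbf{When sophistication raises actions.} The next result shows that neither the number two nor the constant one in \eqref{eq:cond} can be improved. Any strictly positive $\tilde\delta$ is a feasible neighbor distribution, since we can take $\delta=q(\tilde\delta)$.

\begin{theorem}\label{thm:rev}
Let $K=3$. Fix $\gamma\in(0,1)$ and a strictly positive $\tilde\delta$ with $\tilde\delta_2>\gamma$. There is an integer $L\ge2$ such that, for all sufficiently large $D$, the following holds with degrees $(1,L,D)$ and $c/a=D+\gamma$.
\begin{enumerate}
\item For every $\sigma$, sophisticated agents of degree $L$ or $D$ have a strictly higher average action than naive agents of the same degree. At degree one the two rules give the same action.
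\item The average action in the population is strictly increasing in $\sigma$ on $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rev}.
\end{proof}

In these networks, an agent who sees only hubs expects an action of order $D$. This happens with probability $\tilde\delta_3$ at degree one, but only with probability $\tilde\delta_3^{\,L}$ at degree $L$. Agents of degree one therefore choose higher actions on average than agents of degree $L$, and the correction moves nearly all weight onto them.

Let $\gamma^*(D)$ be the infimum of the numbers $\gamma_0>0$ such that conclusions 3(a)--(c) hold for every network with maximal degree $D$ and every $\gamma\ge\gamma_0$. The two theorems immediately give the following.

\begin{corollary}
We have $\gamma^*(D)\le6$ for all $D$, and $\gamma^*(D)\to1$ as $D\to\infty$.
\end{corollary}

\subsection{A small example}

Take degrees $(1,2)$, $\delta=(2/3,1/3)$, $a=\bar\theta=1$ and $c=3$. Then $\tilde\delta=(1/2,1/2)$, which is also the only observable mixed sample. Expectations at the two vertices are $1/2$ and $1$. Solving \eqref{eq:equil} gives
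\[
u(\tilde\delta)=\frac7{10},\qquad v_\sigma(\tilde\delta)=\frac7{10}-\frac7{20(9-\sigma)} .
\]
The average action falls from $119/180\approx0.661$ at $\sigma=0$ to $21/32\approx0.656$ at $\sigma=1$. The benchmark is $0.6$. Universal sophistication removes about eight percent of the excess, whereas under infinite precision it removes all of it.

\section{Signing the effect of the correction}\label{sec:sign}

It remains to show that $g=\sum_k(p_k-q_k)d_kB_{d_k}u$ is positive. With two types, an algebraic argument shows that agents of the higher degree are always expected to choose higher actions.

\begin{proposition}\label{prop:two}
If $K=2$, then $d_2B_{d_2}u>d_1B_{d_1}u$ on $\Delta$, and $g>0$ at every mixed point.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

With more types, expected actions need not increase with degree, so we need quantitative estimates.

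\begin{proposition}\label{prop:gen}
There is an absolute constant $C_0$ such that $g>0$ at every mixed point whenever $\gamma\ge\min\{6,1+C_0D^{-1/48}\}$.
\end{proposition}

The proof uses three lemmas. From now on, $C$ denotes an absolute constant whose value may change from line to line. Let $\xi$ be a random degree with distribution $p$, and define the following functions of $p$:
\[
V=\operatorname{Var}\xi,\qquad Y=D-m,\qquad Z=M-m=Y+\gamma,\qquad\Psi=\frac V{YZ}.
\]
We set $\Psi=0$ at $e_K$, the only point with $Y=0$. Note that $V\le E(D-\xi)^2\le DY$. We also write
\[
G_d=d(B_d-I),\qquad\eta_d=1-d/D ,
\]
so that $\sum_kp_k\eta_{d_k}=Y/D$. The operator $M-\cN=Z-\sum_kp_kG_{d_k}$ has a positive inverse on bounded functions, which we denote by $\cR$.

The first lemma bounds the weight that the correction moves,
\[
\tau=\sum_{d_k<h}(q_k-p_k)=\sum_{d_k>h}(p_k-q_k).
\]

\begin{lemma}\label{lem:moment}
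At every mixed point, $\tau\Psi\le(m-h)/Z$.
\end{lemma}

\begin{proof}
Since $p_k-q_k=p_k(1-h/d_k)$, we have $\tau\le1-h/D$. By the Cauchy--Schwarz inequality,
\[
Y^2\le E[(D-\xi)\xi]\;E[(D-\xi)/\xi]=(Ym-V)(D-h)/h .
\]
This rearranges to $(1-h/D)V\le Y(m-h)$.
\end{proof}

Next we approximate $u$ by the solutions of two equations in which all samples have size $D$:
\begin{equation}\label{eq:ref}
Mu^*=1+mB_Du^*,\qquad Zu^\dagger=1+G_Du^\dagger .
\end{equation}
The first approximation has an error of known sign. The second is more accurate when degrees are large.

\begin{lemma}\label{lem:ref}
The equations \eqref{eq:ref} have unique bounded solutions. For $1\le d\le D$:
\begin{enumerate}
\item[(a)] both $f=u^*$ and $f=u^\dagger$ satisfy $f\ge1/Z$ and $0\le G_df\le\Psi/\gamma$;
\item[(b)] $0\le d(B_d-B_D)u^*\le(\eta_d/\gamma)\min\{2\Psi,\tfrac32Y\}$;
\item[(c)] if $1\le\gamma\le6$, then $|(G_d-G_D)u^\dagger|\le C\eta_d\min\{Y,\;\Psi,\;\Psi(\sqrt D/d)^{1/4}\}$.
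\end{enumerate}
\end{lemma}

\begin{proof}
See Appendices~\ref{app:prod} and~\ref{app:ref}.
\end{proof}

The last lemma controls how an approximation error accumulates through higher-order expectations.

\begin{lemma}\label{lem:res}
Let $r$ be a function on $\Delta$ and let $1\le d\le D$.
\begin{enumerate}
\item[(a)] If $0\le Dr\le\min\{2V/Z,\tfrac32Z^2\}$ on $\Delta$, then at every mixed point
\[
dB_d\cR r\le\Psi\,\frac{6d+2Y}D .
\]
\item[(b)] Let $\Theta\ge0$ be bounded and concave, and let $0<\lambda\le1/2$. If $0\le Dr\le\min\{\Theta/Z,Z^2\}$ on $\Delta$, then at every mixed point
\[
dB_d\cR r\le12\lambda\Psi+\frac dD\,\frac{\Theta}{\lambda^2Z^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:res}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Fix a mixed $p$. For any number $z$,
\begin{equation}\label{eq:dec}
g=(m-h)z+\sum_k(p_k-q_k)\,d_k(B_{d_k}u-z).
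\end{equation}
By \eqref{eq:ref}, $u-u^*=\cR r^*$, where $r^*=\sum_kp_kd_k(B_{d_k}-B_D)u^*$. Lemma~\ref{lem:ref}(b) gives
\begin{equation}\label{eq:rstar}
0\le\gamma Dr^*\le\min\{2V/Z,\tfrac32Z^2\}\qquad\text{on }\Delta .
\end{equation}
Take $z=B_Du^*(p)$. Then $z\ge B_D(1/Z)>1/Z$. Put
\[
H_k=d_k(B_{d_k}u-z)=d_k(B_{d_k}-B_D)u^*+d_kB_{d_k}\cR r^*\ge0 .
\]
Dropping the terms with $d_k\ge h$ from \eqref{eq:dec}, we obtain
\begin{equation}\label{eq:loss}
g>\frac{m-h}Z-\sum_{d_k<h}(q_k-p_k)H_k .
\end{equation}
The first term of $H_k$ is at most $G_{d_k}u^*\le\Psi/\gamma$, because $B_Du^*\ge u^*$. Lemmas~\ref{lem:ref}(b) and~\ref{lem:res}(a) now give
\begin{equation}\label{eq:H}
H_k\le\frac\Psi\gamma\Big(\min\{1,2\eta_{d_k}\}+\frac{6d_k+2Y}D\Big).
\end{equation}
If $d_k<h$, then $d_k<m$ and $Y/D\le\eta_{d_k}$. The bracket is then at most $4\eta_{d_k}+6(1-\eta_{d_k})\le6$. By \eqref{eq:loss} and Lemma~\ref{lem:moment}, $g>0$ whenever $\gamma\ge6$.

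Now put $\lambda=D^{-1/48}$ and suppose that $1+C_0\lambda\le\gamma<6$. We take $C_0\ge10$, so that $\lambda<1/2$. It suffices to show that
\begin{equation}\label{eq:goal}
g\ge\frac{m-h}Z\Big(1-\frac1\gamma-C\lambda\Big)
\end{equation}
with $C$ independent of $C_0$. Indeed, $1-1/\gamma\ge C_0\lambda/6$, so we may then choose $C_0>6C$. There are three cases.

\smallskip
\noindent\textit{Case 1: $h\le\lambda^3D$.} By \eqref{eq:rstar}, Lemma~\ref{lem:res}(b) applies to $r^*/2$ with $\Theta=V$. Since $V/Z^2\le\Psi$, it gives $H_k\le(1/\gamma+26\lambda)\Psi$ for $d_k<h$. Now \eqref{eq:goal} follows from \eqref{eq:loss} and Lemma~\ref{lem:moment}.

\smallskip
\noindent\textit{Case 2: $V\le\lambda D(m-h)$.} We have $\sum_{d_k<h}(q_k-p_k)d_k=\sum_{d_k<h}p_k(h-d_k)\le Y$. By \eqref{eq:H}, the sum in \eqref{eq:loss} is at most
\[
\frac{\tau\Psi}\gamma+\frac{8Y\Psi}D=\frac{\tau\Psi}\gamma+\frac{8V}{DZ}\le\frac{m-h}Z\Big(\frac1\gamma+8\lambda\Big).
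\]

\smallskip
\noindent\textit{Case 3: $h>\lambda^3D$ and $V>\lambda D(m-h)$.} Let $\pi$ be the linear function on $\Delta$ that gives the total share of degrees below $D^{3/4}=\lambda^{12}D$. Such degrees are below $h(p)/2$. Hence, at $p$,
\[
\frac V{\lambda D}>m-h=E\Big[\frac{(\xi-h)^2}\xi\Big]\ge\frac{\pi D}{4\lambda^6}.
\]
So $D^2\pi\le4\lambda^5V\le\lambda^3V$ at $p$. The concave function $\Theta=\lambda^3V+D^2\pi$ therefore satisfies $\Theta(p)\le2\lambda^3V(p)$.

By \eqref{eq:ref}, $u-u^\dagger=\cR r^\dagger$, where $r^\dagger=\sum_kp_k(G_{d_k}-G_D)u^\dagger$. For $d_k\ge D^{3/4}$ we have $(\sqrt D/d_k)^{1/4}\le\lambda^3$. Using Lemma~\ref{lem:ref}(c) and $\Psi\le D/Z$, we find that on all of $\Delta$
\[
D|r^\dagger|\le C\min\{Y^2,\;\lambda^3Y\Psi+D\pi\Psi\}\le C\min\{Z^2,\Theta/Z\}.
\]
Lemma~\ref{lem:res}(b) gives $d_k|B_{d_k}(u-u^\dagger)|\le C\lambda\Psi$ at $p$, for every $k$. Now take $z=u^\dagger(p)\ge1/Z$ in \eqref{eq:dec}. By Lemma~\ref{lem:ref}(a), all the numbers
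\[
d_k(B_{d_k}u-z)=G_{d_k}u^\dagger+d_kB_{d_k}(u-u^\dagger)
\]
lie in $[-C\lambda\Psi,\;\Psi/\gamma+C\lambda\Psi]$. Thus $g\ge(m-h)/Z-\tau\Psi(1/\gamma+2C\lambda)$, and Lemma~\ref{lem:moment} gives \eqref{eq:goal}.
\end{proof}

\section{Related Literature}\label{sec:lit}

\citet{jackson} shows that the friendship paradox inflates actions in games of strategic complements. BB add estimation and sophistication to his framework. The model, the estimator $q$, the linear equilibrium system and the infinite-precision formulas used above are theirs. We know of no earlier general comparison of their two updating rules under finite precision.

BB also study precision itself. Their Theorem~4 uses Bernstein polynomials to compare levels of precision when there are two degree types and expectations satisfy a curvature assumption. Parts 1 and 2 of Theorem~\ref{thm:main} build on the same Jensen effect. They need neither restriction, but they only compare finite with infinite precision. Bernstein polynomials were used earlier by \citet{salant} to study sample size in games where players estimate each other's actions. \citet{liang} considers players who learn payoff parameters from finite data.

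Other work concerns the neglect of sampling bias. \citet{frick} analyze agents who overlook assortativity. In an experiment, \citet{charness} find that subjects respond to the average action of their neighbors even when payoffs depend on the population average. Our results describe what would change, within BB's model, if agents did correct for degree.

The proof of Proposition~\ref{prop:gen} borrows ideas from population genetics. Repeated resampling is a Wright--Fisher chain; see \citet{hirano} for its relation to Bernstein operators. The representation of $u^*$ and $u^\dagger$ by products of moments is an instance of the classical duality with the coalescent \citep{kingman,ethier}. Comparing two chains through the difference of their generators is also standard; \citet{braverman} give a Wright--Fisher application. The symmetrization in Appendix~\ref{app:prod} is in the spirit of \citet{marshall}. The difficulty in our setting is that the size of each sample is determined by a type drawn from the previous one. We prove all the estimates that we need.

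\section{Conclusion}\label{sec:conc}

In BB's game with finite samples, correcting for the friendship paradox never brings average actions down to the benchmark. The correction does lower the average action when there are two degree types or when $c/a$ exceeds the maximal degree by at least six. As the maximal degree grows, the margin needed for this conclusion converges to one. Below that margin, three degree types suffice for the correction to backfire.

We have not determined $\gamma^*(D)$ for a given $D$. The exponent $1/48$ is not optimized, and the bound containing it improves on six only for extremely large $D$. We conjecture that $\gamma\ge1$ suffices for every $D$. It would also be useful to know whether the reversal survives when agents hold a posterior over degree distributions in place of a point estimate.

\appendix
\section{Appendix}

\subsection{Two degree types}\label{app:two}

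\begin{proof}[Proof of Proposition~\ref{prop:two}]
Write $d=d_1$ and $x=p_2$, and put $A=DB_Du-dB_du$. The equation for $u$ gives
\begin{equation}\label{eq:two}
Mu=1+dB_du+xA,\qquad(1-x)A=1+DB_Du-Mu .
\end{equation}
Thus $u=\sum_{i=0}^{D+1}u_ix^i$ and $A=\sum_{i=0}^DA_ix^i$ are polynomials.

Let $o_n(i,j)$ be the probability that $i$ balls, thrown independently and uniformly into $n$ boxes, occupy exactly $j$ boxes. Expanding the $i$th power of a mean of $n$ Bernoulli variables shows that $B_nx^i=\sum_{j\le i}o_n(i,j)x^j$. Fix $1\le j\le D+1$ and add the coefficients of $x^l$, $l\ge j$, in the second equation of \eqref{eq:two}. This gives
\begin{equation}\label{eq:A}
A_{j-1}=\sum_{i\ge j}u_i\Big(M-D\sum_{l\ge j}o_D(i,l)\Big),
\end{equation}
where every bracket is at least $\gamma$. Now compare coefficients of $x^j$ in the first equation of \eqref{eq:two} and insert \eqref{eq:A}:
\[
\big(Do_D(j,j)-d\,o_d(j,j)\big)u_j=\sum_{i>j}u_i\Big(d\,o_d(i,j)+M-D\sum_{l\ge j}o_D(i,l)\Big).
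\]
For $1\le j\le D$ the factor on the left is positive, since $o_D(j,j)>0$ and $o_D(j,j)\ge o_d(j,j)$. By downward induction, $u_1,\dots,u_{D+1}$ are all positive, all zero or all negative. Their sum is $1/(M-D)-1/(M-d)>0$, so they are all positive.

By \eqref{eq:A}, all coefficients of $A$ are positive. Finally, $g=(p_2-q_2)A$, and $p_2>q_2$ at mixed points.
\end{proof}

\subsection{Resampling products of moments}\label{app:prod}

Fix $p$ with $Y>0$ and put $\Omega=V/Y^2$. For integers $j\ge0$, let $\chi_j(\xi)=1-(\xi/D)^j$. We first show that
\begin{equation}\label{eq:cov}
0\le\Cov(\chi_i,\chi_j)\le\Omega\,E\chi_i\,E\chi_j .
\end{equation}
We may assume $i,j\ge1$. As a function of $y=D-\xi$, each $\chi_j$ is increasing and concave and vanishes at zero. Monotonicity gives the lower bound. The function $\chi_j/E\chi_j-y/Y$ has mean zero and changes sign at most once, from positive to negative. Its product with any increasing function of $y$ therefore has nonpositive mean. Using this twice,
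\[
\frac{E[\chi_i\chi_j]}{E\chi_i\,E\chi_j}\le\frac{E[\chi_i\,y]}{Y\,E\chi_i}\le\frac{E[y^2]}{Y^2}=1+\Omega ,
\]
which proves \eqref{eq:cov}.

For a list $\nu=(\nu_1,\dots,\nu_n)$ of positive integers, possibly empty, define
\[
\phi_b=\chi_{\nu_b},\qquad\bar\phi_b=E\phi_b,\qquad\Lambda=\sum_b\bar\phi_b,\qquad F_\nu(p)=\prod_{b=1}^n(1-\bar\phi_b).
\]
For integers $d<d'$, let
\[
\Gamma_{d,d'}=\frac{B_d-B_{d'}}{1/d-1/d'} .
\]
For continuous $f$ we have $G_df=\lim_{d'\to\infty}\Gamma_{d,d'}f$. For $d<D$ we have
\begin{equation}\label{eq:ident}
d(B_d-B_D)=\eta_d\Gamma_{d,D},\qquad G_d-G_D=\eta_d(\Gamma_{d,D}-G_D).
\end{equation}

\begin{lemma}\label{lem:prod}
Let $F=F_\nu$ and $d<d'$. At every $p$ with $Y>0$:
\begin{enumerate}
\item[(i)] $G_dF\le\Omega(1-F)$ and $\Gamma_{d,d'}F\le2\Omega(1-F)$;
\item[(ii)] both $G_dF$ and $\Gamma_{d,d'}F$ lie between $0$ and $\sum_{b<b'}E[\phi_b\phi_{b'}]$;
\item[(iii)] if $d<D$, then $|\Gamma_{d,D}F-G_DF|\le C\,\Omega\min\{1,\Lambda\}(n/d)^{1/4}$.
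\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_{d'}$ be independent draws from $p$. We begin with (ii).

\smallskip
\noindent\textit{Part (ii).} Let $e(\xi)$ be the vertex belonging to degree $\xi$. For $0\le s\le1$ put
\[
P_s=\frac{1-s}{d'}\sum_{i\le d'}e(\xi_i)+\frac sd\sum_{i\le d}e(\xi_i).
\]
Let $\partial$ be the derivative in the direction $\zeta=e(\xi_1)-e(\xi_{d'})$. By exchangeability,
\[
\frac{\mathrm d}{\mathrm ds}EF(P_s)=(1-d/d')\,E[\partial F(P_s)] .
\]
Exchanging $\xi_1$ and $\xi_{d'}$ turns $\zeta$ into $-\zeta$ and $P_s$ into $P_s-(s/d)\zeta$. Hence
\[
E[\partial F(P_s)]=\frac12E\big[\partial F(P_s)-\partial F(P_s-\tfrac sd\zeta)\big]=\frac s{2d}\int_0^1E\big[\partial^2F(P_s-\tfrac{ts}d\zeta)\big]\,\mathrm dt .
\]
Let $s$ have density $2s$ and let $t$ be uniform on $[0,1]$, independently of each other and of the draws. Put $\tilde P=P_s-(ts/d)\zeta$. Integration over $s$ gives
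\begin{equation}\label{eq:interp}
\Gamma_{d,d'}F=\frac14E[\partial^2F(\tilde P)]=\frac12\sum_{b<b'}E\big[\Delta_b\Delta_{b'}F_{bb'}(\tilde P)\big].
\end{equation}
Here $\Delta_b=\phi_b(\xi_1)-\phi_b(\xi_{d'})$, and $F_{bb'}\in[0,1]$ is the product $F$ without its factors $b$ and $b'$. We have $\Delta_b\Delta_{b'}\ge0$ and $\frac12E[\Delta_b\Delta_{b'}]=\Cov(\phi_b,\phi_{b'})\le E[\phi_b\phi_{b'}]$. This proves (ii) for $\Gamma_{d,d'}$. Letting $d'\to\infty$ proves it for $G_d$.

\smallskip
\noindent\textit{Part (i).} Throw $n$ balls independently and uniformly into $d'$ boxes. Given the allocation and the draws, ball $b$ in box $i$ \emph{fires} with probability $\phi_b(\xi_i)$, independently of the other balls. A box fires if one of its balls does. The probability that nothing fires is $B_{d'}F$. Given only the allocation, boxes fire independently, each with probability $E\chi_j$, where its \emph{load} $j$ is the sum of $\nu_b$ over its balls.

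Call the first $d$ boxes inner and the others outer. Move the balls in outer boxes, one at a time in order of index, to independent uniform inner boxes. At the end, the probability that nothing fires is $B_dF$.

Condition on the initial allocation and the earlier moves, and consider the move of ball $b$. Let $I_0$ and $I_1$ be the probabilities that exactly zero and exactly one inner box fires before the move. Let $O^-$ and $O^+$ be the probabilities that no outer box fires before and after it. The difference $\omega_b=O^+-O^-$ depends only on the initial allocation. The lower bound in \eqref{eq:cov} gives $0\le\omega_b\le O^+\bar\phi_b$.

Let $I'$ be the probability that, after the move, $b$ is the only inner ball that fires. If the inner loads before the move are $j_1,\dots,j_d$, the upper bound in \eqref{eq:cov} gives
\[
I'=\frac1d\sum_{i\le d}E[\phi_b(1-\chi_{j_i})]\prod_{l\le d,\;l\ne i}(1-E\chi_{j_l})\ge\bar\phi_b\Big(I_0-\frac\Omega dI_1\Big).
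\]
The move therefore raises the probability that nothing fires by
\[
O^+(I_0-I')-O^-I_0\le\omega_b\Big(I_0-\frac{I'}{\bar\phi_b}\Big)\le\frac\Omega d\,\omega_bI_1 .
\]
Inner loads only grow, so $I_1$ is at most the probability that at most one inner box fires under the initial allocation. The $\omega_b$ sum to the probability that some outer box fires under that allocation. These two events are independent given the allocation. Averaging over allocations,
\[
(B_d-B_{d'})F\le\frac\Omega d\Pr(\mathcal E),
\]
where $\mathcal E$ is the event that, initially, some outer box and at most one inner box fire.

The probability that some box fires is $1-B_{d'}F$, which is at most $1-F$ by (ii). So $\Pr(\mathcal E)\le1-F$, and letting $d'\to\infty$ gives the first bound in (i).

Given that exactly $j\ge1$ boxes fire, they form a uniform $j$-subset of the boxes. The expected number of outer boxes among them is $j(1-d/d')$, while $\mathcal E$ requires at least $\max\{1,j-1\}\ge j/2$. Markov's inequality gives $\Pr(\mathcal E)\le2(1-d/d')(1-F)$, which is the second bound.

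\smallskip
\noindent\textit{Part (iii).} If $n\le1$, both terms vanish. If $n\ge d/4$, the claim follows from (i), (ii) and $1-F\le\min\{1,\Lambda\}$. So let $2\le n<d/4$.

The point $\tilde P$ in \eqref{eq:interp} is an average of the $e(\xi_i)$ with weights at most $1/d$. Let $X$ be the conditional mean of $F_{bb'}(\tilde P)$ given $s,t,\xi_1,\xi_{d'}$. The $l$th factor of $F(\tilde P)$ differs from that of $F(p)$ by at most $2/d+(\bar\phi_l/d)^{1/2}$ in conditional mean absolute value. The first term accounts for the two fixed draws, and the second bounds the standard deviation of the rest. Hence
\[
|X-F_{bb'}(p)|\le\frac{2n}d+\sqrt{\frac{n\Lambda}d}\le(1+\sqrt\Lambda)\sqrt{\frac nd}.
\]

For a second bound, put $\Phi=\sum_l\phi_l\le n$. Then $F_{bb'}(\tilde P)\le\exp\big(2-\sum_k\tilde P_k\Phi(d_k)\big)$. For a weight $\kappa\le1/d$ we have $\kappa\Phi\le1$, so $Ee^{-\kappa\Phi}\le1-\kappa\Lambda/2\le e^{-\kappa\Lambda/2}$. The draws other than $\xi_1$ and $\xi_{d'}$ have total weight at least $1/2$. Thus $0\le X\le e^{2-\Lambda/4}$, and the same bounds hold for $F_{bb'}(p)$. The geometric mean of our two estimates is
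\[
|X-F_{bb'}(p)|\le e^{1-\Lambda/8}(1+\sqrt\Lambda)^{1/2}(n/d)^{1/4}.
\]
By \eqref{eq:cov}, $\sum_{b<b'}\Cov(\phi_b,\phi_{b'})\le\Omega\Lambda^2/2$. So \eqref{eq:interp} gives, for every $d'>d$,
\[
\Big|\Gamma_{d,d'}F-\sum_{b<b'}\Cov(\phi_b,\phi_{b'})F_{bb'}(p)\Big|\le C\,\Omega\min\{1,\Lambda\}(n/d)^{1/4}.
\]
Apply this to the pair $(d,D)$ and to the pairs $(D,d')$ with $d'\to\infty$, and subtract.
\end{proof}

\subsection{The two approximations}\label{app:ref}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
The second equation in \eqref{eq:ref} can be written as $(M+D)u^\dagger=1+(m+DB_D)u^\dagger$. Since $D<M$, both equations have unique bounded solutions, given by Neumann series.

To interpret the series, consider two operations on lists. \emph{Adding} appends an entry equal to one, which multiplies $F_\nu$ by $m/D$. \emph{Merging} throws the entries independently and uniformly into $D$ boxes and sums those that share a box. The mean of the resulting product is $B_DF_\nu$. Therefore each of $\gamma u^*$ and $\gamma u^\dagger$ has the form
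\begin{equation}\label{eq:mix}
\gamma f=E[F_\nu].
\end{equation}
The random list $\nu$ has a distribution that does not depend on $p$. It is built from the empty list in $T$ rounds, where $T$ is independent of the rounds and $\Pr(T=t)=(1-\kappa)\kappa^t$ for $t\ge0$.
\begin{itemize}
\item For $u^*$, we have $\kappa=D/M$, and each round merges and then adds.
\item For $u^\dagger$, we have $\kappa=2D/(M+D)$, and each round either merges or adds, with probability $1/2$ each.
\end{itemize}
At $e_K$ all claims are immediate, so assume $Y>0$.

\smallskip
\noindent\textit{The bounds by $\Psi$.} By \eqref{eq:mix} and Lemma~\ref{lem:prod}(ii), $G_df\ge0$ and $\Gamma_{d,D}f\ge0$. Since $Zu^*=1+(m/D)G_Du^*$ and $Zu^\dagger=1+G_Du^\dagger$, we get $f\ge1/Z$ in both cases. Hence $E[1-F_\nu]\le1-\gamma/Z=Y/Z$. Since $\Omega Y/Z=\Psi$, Lemma~\ref{lem:prod}(i) gives
\[
0\le G_df\le\Psi/\gamma,\qquad0\le\Gamma_{d,D}f\le2\Psi/\gamma .
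\]
With \eqref{eq:ident}, this proves (a), the first bound in (b) and the second bound in (c).

\smallskip
\noindent\textit{The bounds by $Y$.} Fix $y\in[0,D]$. Mark each added entry independently with probability $y/D$, and call a merged entry marked if one of its constituents is marked. Let $\mu_t$ be the number of marked entries after $t$ rounds. Given the history of the list, entry $b$ is marked with probability $\phi_b(D-y)$, independently across entries. So
\begin{equation}\label{eq:pairs}
E\sum_{b<b'}\phi_b(D-y)\phi_{b'}(D-y)=E\binom{\mu_T}2 .
\end{equation}
Adding raises the number of marked entries by $y/D$ on average. Merging lowers it from $\mu$ by $\ell(\mu)=\mu-D+D(1-1/D)^\mu$ on average. The function $\ell$ is nondecreasing on the nonnegative integers, and
\[
\ell(\mu)\ge\frac1D\binom\mu2-\frac1{D^2}\binom\mu3\ge\frac2{3D}\binom\mu2\qquad\text{for }\mu\le D+2 .
\]
Since $\mu_0=0$ and $T$ is geometric, $E\mu_T=\kappa E\mu_{T+1}\le E\mu_{T+1}$. In both constructions this says that $E\ell(\mu_T)\le y/D$.

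For $u^*$ we have $\mu_T\le D+1$, so \eqref{eq:pairs} is at most $3y/2$.

For $u^\dagger$, write $\mu_T=\mu'+\mu''$. Here $\mu'\le D$ is the number of marked entries just after the last merge, or zero if there was none. By monotonicity of $\ell$, we have $E\binom{\mu'}2\le3y/2$. The number of additions since then is at least $j$ with probability at most $2^{-j}$. Hence $E\mu''\le y/D$ and $E\binom{\mu''}2\le(y/D)^2\le y/2$. So \eqref{eq:pairs} is at most $3y/2+D\cdot y/D+y/2=3y$.

Now set $y=D-\xi$ and average over $\xi$. Lemma~\ref{lem:prod}(ii) and \eqref{eq:ident} give the second bound in (b) and the first bound in (c).

\smallskip
\noindent\textit{The last bound in (c).} Let $1\le\gamma\le6$ and consider the list for $u^\dagger$. Taking $y=D$ above marks every entry, so $E\binom n2\le3D$ and $En\le C\sqrt D$. Since $\chi_j(\xi)\le j(D-\xi)/D$, we have $\Lambda\le TY/D$. Also $ET^2\le2/(1-\kappa)^2\le CD^2$. Therefore
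\[
E\big[\min\{1,\Lambda\}^2\big]\le C\min\{1,Y^2\}\le C(Y/Z)^2 .
\]
By the Cauchy--Schwarz and Jensen inequalities,
\[
E\big[\min\{1,\Lambda\}(n/d)^{1/4}\big]\le C\,\frac YZ\Big(\frac{\sqrt D}d\Big)^{1/4}.
\]
Lemma~\ref{lem:prod}(iii) and \eqref{eq:ident} complete the proof.
\end{proof}

\subsection{Accumulation of errors}\label{app:res}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Fix the mixed point $p_0$ at which the bound is to be proved, and let a subscript zero denote values there. We use three facts. First, $(M-\cN)f\ge r$ implies $f\ge\cR r$. Second, if $f=\min\{f_1,f_2\}$, then $(M-\cN)f\ge(M-\cN)f_i$ wherever $f=f_i$, because $\cN$ is positive. Third, $(M-\cN)f\ge Zf$ for concave $f$.

For $s_1,s_2\ge0$ consider
\[
Q=s_1\frac V{Z_0^2}+s_2\frac{(Z-Z_0)^2}{Z_0}.
\]
For every $d$ we have $G_dV=-V$ and $G_d(Z-Z_0)^2=V$. Hence
\begin{equation}\label{eq:Q}
(M-\cN)Q\ge ZQ-s_2\frac V{Z_0},\qquad dB_dQ(p_0)\le\Psi_0(s_1d+s_2Y_0).
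\end{equation}

\smallskip
\noindent\textit{Part (a).} Take $(s_1,s_2)=(6,2)$ and $f=\min\{\frac32Z,Q\}$. By \eqref{eq:Q}, it suffices to show that $(M-\cN)f\ge Dr$. Where $f=\frac32Z$, we have $(M-\cN)f\ge\frac32Z^2\ge Dr$.

At any other point, write $Z=tZ_0$ and $V=zZ_0^3$. The inequality $Q\le\frac32Z$ reads $6z\le\frac32t-2(1-t)^2$. By \eqref{eq:Q},
\[
\frac{6t}{Z_0^2}\Big((M-\cN)f-\frac{2V}Z\Big)\ge12t^2(1-t)^2-6z(2+2t-6t^2).
\]
The right side is nonnegative if $2+2t-6t^2\le0$. Otherwise it is at least
\[
12t^2(1-t)^2-\big(\tfrac32t-2(1-t)^2\big)(2+2t-6t^2)=(t+1)(3t-2)^2+t(2t-1)^2\ge0 .
\]
So $(M-\cN)f\ge2V/Z\ge Dr$ at such points.

\smallskip
\noindent\textit{Part (b).} We have $Dr\le r_1+r_2$, where
\[
r_1=Z^2\,\mathbf 1\{Z\le\lambda Z_0\},\qquad r_2=\frac{Z\Theta}{\lambda^2Z_0^2}.
\]
Concavity gives $\cR r_2\le\Theta/(\lambda Z_0)^2$ and $B_d\Theta\le\Theta$. This accounts for the second term of the bound.

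For $r_1$, take $(s_1,s_2)=(8,4)$ and $f=\lambda\min\{Z_0,Q\}$. Where $Z\le Z_0/2$, we have $Q\ge Z_0$, so $(M-\cN)f\ge\lambda Z_0Z\ge r_1$. Where $Z>Z_0/2$, we have $r_1=0$, and both $(M-\cN)Z_0$ and $(M-\cN)Q$ are nonnegative, the latter by \eqref{eq:Q}. Thus $\cR r_1\le\lambda Q$, and \eqref{eq:Q} gives $(d/D)B_d\cR r_1(p_0)\le12\lambda\Psi_0$.
\end{proof}

\subsection{The reversal}\label{app:rev}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
First fix any $L\ge2$ and let $D\to\infty$. The word \emph{locally} will mean uniformly on compact subsets of $\Delta\setminus\{e_3\}$ and uniformly in $\sigma\in[0,1]$.

\smallskip
\noindent\textit{The limit of $g$.} The function $X=Mu$ satisfies $0\le X\le M/\gamma$ and
\[
X=r+\frac DMp_3B_DX,\qquad r=1+p_1B_1u+Lp_2B_Lu\le1+L/\gamma .
\]
Iterate this equation $J=\lceil\log^2D\rceil$ times. By Hoeffding's inequality, $J$ successive resamplings of size $D$ stay within $JD^{-1/3}$ of $p$ in each coordinate, except with probability at most $6J\exp(-2D^{1/3})$. Suppose that $p_3\le1-\varepsilon$ and $D$ is large. Outside the exceptional event, the product of the first $j$ multipliers is at most $(1-\varepsilon/2)^j$. The exceptional event and the remainder after $J$ steps therefore contribute $o(1)$, and $X$ is locally bounded.

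It follows that $u\to0$ locally, while $u(e_3)=1/\gamma$. So $r$ converges uniformly to the continuous function $r_\infty=1+(p_1p_3+Lp_2p_3^L)/\gamma$. The same iteration now shows that $X\to r_\infty/(1-p_3)$ locally. Moreover, $B_Du\to0$ and $h\to h_L=1/(p_1+p_2/L)$ locally. Hence $g=X-1-\cS u$ converges locally to
\[
g_L(p)=\frac{\gamma p_3+p_1p_3+Lp_2p_3^L}{\gamma(1-p_3)}-\frac{p_1p_3+p_2p_3^L}{\gamma(p_1+p_2/L)} .
\]
We set $g_L(e_3)=0$, in agreement with $g(e_3)=0$.

\smallskip
\noindent\textit{The choice of $L$.} As $L\to\infty$,
\[
g_L(p)\to\frac{p_3}{1-p_3}\Big(1-\frac{p_2}\gamma\Big)
\]
uniformly in a neighborhood of $\tilde\delta$. The limit is negative at $\tilde\delta$. On samples of size $L$ we have $|g_L|\le2L/\gamma$, and such a sample from $\tilde\delta$ leaves any fixed neighborhood of $\tilde\delta$ with probability exponentially small in $L$. We can therefore fix $L$ such that
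\begin{equation}\label{eq:neg}
g_L(\tilde\delta)<0\qquad\text{and}\qquad B_Lg_L(\tilde\delta)<0 .
\end{equation}

\smallskip
\noindent\textit{Higher-order expectations.} Consider functions $f$, depending on $D$ and $\sigma$, that vanish at $e_3$ and are bounded on $\Delta$ by a fixed power of $D$. If $f=O(D^j)$ locally, then $\cS f=O(D^j)$ locally. Indeed, $h\le L/(1-p_3)$, the operators $B_1$ and $B_L$ use finitely many fixed points, and samples of size $D$ concentrate exponentially.

Let $w_\sigma'$ be the derivative of $w_\sigma$ in $\sigma$. By \eqref{eq:series},
\[
w_\sigma=g+\frac\sigma M\cS w_\sigma,\qquad w_\sigma'=\frac1M\cS(w_\sigma+\sigma w_\sigma').
\]
Both functions vanish at the vertices. We have $|w_\sigma|\le M/\gamma$ on $\Delta$, and the second equation gives $|w'_\sigma|\le DM/\gamma^2$. Using the observation above twice in the first equation gives $w_\sigma=O(1)$ and then $w_\sigma=g+O(1/D)$ locally. Using it three times in the second gives $w_\sigma'=O(1/D)$ locally. It follows that $Mw_\sigma'=\cS g+O(1/D)$ locally. Since $B_1g=0$, we conclude that at $\tilde\delta$, uniformly in $\sigma$,
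\[
B_Lw_\sigma\to B_Lg_L,\qquad B_Dw_\sigma\to g_L,\qquad Mw_\sigma'\to h_L\big(\tilde\delta_2B_Lg_L+\tilde\delta_3g_L\big).
\]
All three limits are negative by \eqref{eq:neg}.

By \eqref{eq:br}, the average naive action minus the average sophisticated action at degree $d$ is a positive multiple of $B_dw_\sigma(\tilde\delta)$. Agents of degree one always observe a vertex. This proves part 1. By Lemma~\ref{lem:basic}, the derivative of the population average in $\sigma$ is $-(\bar\theta/c)w_\sigma'(\tilde\delta)$, which is positive for large $D$. This proves part 2.
\end{proof}

\end{document}
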